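# Polynomial and exponential iteration bounds for interior-point algorithms in the widest neighborhood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual interior-point algorithms are analyzed inside a neighborhood of the central path, but they are usually implemented with a ratio test, which moves a fraction $\tau$ of the way to the boundary. We show that the size of $\tau$ decides whether the neighborhood can be dropped.

If $\tau^2/(1-\tau)\le 3/(2+\ln n)$, the ratio test alone keeps the iterates of the basic primal-dual algorithm centered. This gives an $O(n\ln^{3/2}n\,\ln(\mu_0/\varepsilon))$ iteration bound with no neighborhood, potential function, or backtracking.

If $1-\tau\le n^{-7}$, or if $\tau_k=\max\{0.99,1-\mu_k\}$, the same algorithm can need $2^{\Omega(n)}$ iterations to halve the duality gap. This happens from a strictly feasible and almost perfectly centered point, on a problem with a $0,\pm1$ matrix and data of polynomial length. For a constant $\tau$ close to one, any polynomial bound must have degree $\Omega((1-\tau)^{-1/7})$. The lower bounds also hold for Mehrotra's direction and for Yang's arc-search.

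**Keywords:** Interior-point method, arc-search, ratio test, polynomial algorithm, linear programming.

**AMS subject classifications:** 90C05, 90C51, 90C60.

## 1 Introduction

The polynomial bounds for primal-dual interior-point algorithms rest on safeguards that keep the products $x_is_i$ comparable with their average $\mu$ [7, 16]. Efficient codes largely omit these safeguards and take a fraction $\tau$ of the longest step that preserves positivity [8]. Superlinear convergence theory even requires $\tau_k\to1$ [20], and a rule of the form $\tau=\max\{0.99,1-\mu\}$ is used in [15]. Todd asked in 1994 why the primal-dual method tolerates such long steps [12].

Yang [17] addressed this gap with an arc-search algorithm whose neighborhood is the whole positive orthant. He stated an $O(\sqrt nL)$ bound for it, and the bound is repeated in the recent software paper [18]. The key assertion, [17, Corollary 5.1], is that the iterates satisfy $x_is_i\ge\theta\mu$ without being forced to, with $\theta$ independent of $n$. However, $\theta$ is defined there as a minimum over the run, and no uniform estimate is given. This leaves a basic question: does the ratio test keep the iterates centered well enough for a polynomial bound?

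Earlier work does not answer it. The large-step rules of Kojima, Megiddo, and Mizuno [6] and the Mehrotra-type algorithms of Salahi, Peng, and Terlaky [11] place additional conditions on the step. Cartis [3] showed that a Mehrotra-type corrector can cause failure, a mechanism that is absent from the plain Newton direction. The lower bounds in [5, 13] are at most of order $\sqrt n$. The exponential bounds in [1, 2] use data of exponential length, so they exclude strong polynomiality but not polynomiality. For primal affine scaling, the step fraction is known to affect convergence [9, 14] and to produce chaotic behavior [4], but that algorithm has no centering term.

We show that the answer depends on $\tau$.

First, suppose that $\tau^2/(1-\tau)\le3/(2+\ln n)$. Along the Newton direction, the $m$ smallest products then always sum to at least $\gamma\mu m^2/n$, where $\gamma$ depends only on the initial centrality and the centering parameter. The resulting bound (Theorem 3.1) is within a factor $\ln^{3/2}n$ of the classical long-step bound. The condition allows $\tau=1/3$ for up to eight million variables. We know of no earlier polynomial bound for the unguarded ratio test with a constant centering parameter and a fraction of this size. For every other fixed $\tau<1$ we prove linear convergence, with an exponential bound (Theorem 3.2).

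Second, exponential behavior does occur when $\tau$ is close to one (Theorem 5.1 and Corollary 5.1). It is caused by the step rule itself: the initial point is feasible and nearly central, and the data are small. The example is a nested family of subproblems. A step close to the boundary makes all the products of one subproblem tiny. While they recover, the same event occurs twice in the next subproblem, and so on. We construct this run backward in time and close the construction with Brouwer's theorem, in the manner of shadowing arguments in dynamical systems.

Section 2 states the problem and the algorithm. Section 3 proves the upper bounds. Section 4 introduces the example, and Section 5 proves the lower bounds. Section 6 concludes.

## 2 Problem Descriptions

We consider the pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},\tag{1}$$

with $n\ge2$ primal variables. We write $e$ for the vector of ones, $x\circ s$ for the componentwise product, and $\mu=x^Ts/n$. The variable $y$ is determined by $s$ and is omitted.

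**Assumption 1.** *$A$ has full row rank, and $(x^0,s^0)$ is strictly feasible.*

**Assumption 2.** *The centering parameters satisfy $0<\sigma_{\min}\le\sigma_k\le\sigma_{\max}<1$, where $\sigma_{\min}$ and $\sigma_{\max}$ are constants.*

At a strictly feasible point, the system

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\circ\Delta x+x\circ\Delta s=\varrho\tag{2}$$

has a unique solution, and $\Delta x^T\Delta s=0$. As in [17], let $(\dot x,\dot s)$, $(p_x,p_s)$, and $(q_x,q_s)$ be the solutions for $\varrho=x\circ s$, $\varrho=\mu e$, and $\varrho=-2\dot x\circ\dot s$. We search along

$$(x(\alpha),s(\alpha))=(x,s)-\phi_1(\dot x,\dot s)+\sigma\phi_2(p_x,p_s)+\phi_3(q_x,q_s),\tag{3}$$

with one of the following choices.

| Path | $\phi_1$ | $\phi_2$ | $\phi_3$ | Range of $\alpha$ |
|---|---|---|---|---|
| Newton line [7] | $\alpha$ | $\alpha$ | $0$ | $[0,1]$ |
| Mehrotra line [10] | $\alpha$ | $\alpha$ | $\alpha/2$ | $[0,1]$ |
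| Arc [17] | $\sin\alpha$ | $1-\cos\alpha$ | $1-\cos\alpha$ | $[0,\pi/2]$ |

By orthogonality,

$$\mu(\alpha)=(1-\phi_1+\sigma\phi_2)\mu.\tag{4}$$

**Algorithm 2.1.**
Data: $A,b,c$, the point $(x^0,s^0)$, and a tolerance $\varepsilon>0$.
For $k=0,1,2,\ldots$

- Step 0: If $\mu_k\le\varepsilon$, stop.
- Step 1: Select $\sigma_k$ and $\tau_k\in(0,1)$, and form the path (3).
- Step 2: Let $\alpha_k$ be the largest number in the range such that
$$(x(\alpha),s(\alpha))\ge(1-\tau_k)(x^k,s^k)\quad\text{for all }\alpha\in[0,\alpha_k].\tag{5}$$
- Step 3: Set $(x^{k+1},s^{k+1})=(x(\alpha_k),s(\alpha_k))$.

On a line, Step 2 is the familiar rule $\alpha_k=\min\{1,\tau_k\alpha_{\max}\}$. When we discuss one iteration, we drop $k$ and mark the new values by $+$.

## 3 Upper Bounds

In this section the path is the Newton line and $\tau_k=\tau$. Put

$$\omega=\frac{x\circ s}{\mu},\qquad \omega(I)=\sum_{i\in I}\omega_i,\qquad V_I=\sum_{j\notin I}\Big(\frac{\sigma^2}{\omega_j}+\omega_j\Big),\qquad V=V_\emptyset,$$

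and let $\gamma=\min\{\min_i\omega_i^0,\ \sigma_{\min}^2/8\}$.

We estimate $\omega^+(I)$ in two ways. The first estimate is useful for long steps and the second for short steps.

**Lemma 3.1.** *For every index set $I$ with $m$ elements,*

$$\omega^+(I)\ge(1-\tau^2)\,\omega(I)+(1-\tau)\,\alpha\,(\sigma m-\omega(I)),\tag{6a}$$

$$\omega^+(I)\ge\omega(I)+\alpha(\sigma m-\omega(I))-\alpha^2V_I/4.\tag{6b}$$

*Moreover, $\alpha\ge\min\{\tau,\ 4\tau\sigma/V\}$.*

**Proof.** Write $x_i^+=(1+P_i)x_i$ and $s_i^+=(1+Q_i)s_i$. Then

$$P_i,Q_i\ge-\tau,\qquad \omega_i(P_i+Q_i)=\alpha(\sigma-\omega_i),\qquad \sum_i\omega_iP_iQ_i=0.$$

Since $\mu^+\le\mu$, we have $\omega_i^+\ge\omega_i+\alpha(\sigma-\omega_i)+\omega_iP_iQ_i$. Expanding $(P_i+\tau)(Q_i+\tau)\ge0$ gives (6a). From $P_jQ_j\le(P_j+Q_j)^2/4$ we get

$$-\sum_{i\in I}\omega_iP_iQ_i=\sum_{j\notin I}\omega_jP_jQ_j\le\alpha^2V_I/4,\tag{7}$$

which gives (6b).

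If $\alpha<\tau$, then $P_i$ or $Q_i$ equals $-\tau$ for some $i$. For this index,

$$-\omega_iP_iQ_i=\tau\big((\tau-\alpha)\omega_i+\alpha\sigma\big)\ge\tau\alpha\sigma .$$

Now (7) with $I=\{i\}$ gives $\alpha\ge4\tau\sigma/V$. ∎

**Lemma 3.2.** *Suppose that $\kappa:=\tau^2/(1-\tau)\le3/(2+\ln n)$. Then every iterate satisfies $\omega(I)\ge\gamma|I|^2/n$ for all $I$, and $V\le\sigma^2n(2+\ln n)/\gamma$.*

**Proof.** The first inequality holds initially. Assume that it holds at the current iterate. The $j$th smallest component of $\omega$ is then at least $\gamma j/n$. Hence $V\le\sigma^2n(1+\ln n)/\gamma+n$, which gives the second inequality.

Let $|I|=m$ and $B=\gamma m^2/n$, so that $B\le\sigma m/8$. The right sides of (6a) and (6b) are nondecreasing in $\omega(I)$, so we may replace $\omega(I)$ by $B$. This yields

$$\omega^+(I)-B\ge\max\Big\{\tfrac78(1-\tau)\alpha\sigma m-\tau^2B,\ \ \tfrac78\alpha\sigma m-\tfrac14\alpha^2V\Big\}.$$

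The two entries are nonnegative, respectively, when

$$\alpha\ge\frac{8\kappa}{7}\cdot\frac{\gamma m}{\sigma n}\qquad\text{and when}\qquad \alpha\le\frac{7}{2(2+\ln n)}\cdot\frac{\gamma m}{\sigma n}.$$

Since $24/7<7/2$, every $\alpha$ satisfies one of these conditions. ∎

For larger $\tau$ a weaker invariant remains.

**Lemma 3.3.** *For every $\tau\in(0,1)$, all iterates satisfy $\min_i\omega_i\ge\theta:=\gamma\,(\tau(1-\tau)/6)^{n-1}$.*

**Proof.** Put $\theta_n=\gamma$ and $\theta_m=\theta_{m+1}\tau(1-\tau)m/(2n)$. Since $n!/n^n\ge3^{1-n}$, we have $\theta_1\ge\theta$. We show that the inequalities $\omega(I)\ge\theta_{|I|}$, which hold initially, are preserved.

The case $|I|=n$ is trivial, so let $1\le m=|I|<n$. By (6a),

$$\omega^+(I)\ge(1-\tau)(\tau\omega(I)+\alpha\sigma m).$$

If the right side is at least $\theta_m$, we are done. Otherwise $\omega(I)\le\theta_{m+1}/2$ and $\alpha\sigma\le\theta_{m+1}/(2n)$. The hypothesis for $I\cup\{j\}$ then gives $\omega_j\ge\theta_{m+1}/2$ for every $j\notin I$. Thus $V_I\le3n\sigma^2/\theta_{m+1}$, and

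$$\alpha V_I/4\le3\sigma/8\le\sigma m-\omega(I).$$

By (6b), $\omega^+(I)\ge\omega(I)\ge\theta_m$. ∎

Lemmas 3.1 and 3.2 give $\alpha_k\ge4\tau\gamma/(n(2+\ln n))$. By (4), $\mu_{k+1}\le(1-(1-\sigma_{\max})\alpha_k)\mu_k$. This proves our first main result.

**Theorem 3.1.** *If $\tau^2/(1-\tau)\le3/(2+\ln n)$ and $\varepsilon<\mu_0$, then Algorithm 2.1 with the Newton line stops after at most*

$$\left\lceil\frac{n(2+\ln n)}{4\tau\gamma(1-\sigma_{\max})}\ln\frac{\mu_0}{\varepsilon}\right\rceil$$

*iterations. For $\tau=(2+\ln n)^{-1/2}$ and $\min_i\omega_i^0$ bounded below by a positive constant, this is $O(n\ln^{3/2}n\,\ln(\mu_0/\varepsilon))$.*

In the same way, Lemma 3.3 gives $V\le2\sigma^2n/\theta$, and hence $\alpha_k\ge2\tau\theta/n$.

**Theorem 3.2.** *For every $\tau\in(0,1)$, Algorithm 2.1 with the Newton line reduces $\mu_k$ to zero at a linear rate. For fixed $\gamma$ and $\sigma_{\max}$, it stops after $O\big(n\,[6/(\tau(1-\tau))]^n\ln(\mu_0/\varepsilon)\big)$ iterations.*

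**Remark 3.1.** These proofs use the constraints only through $\Delta x^T\Delta s=0$. They therefore apply to the self-dual embedding [19], which has a known central starting point. In that form they need no feasible point of (1).

## 4 A Nested Linear Program

From now on the path is any of the three in (3). The constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\sigma_{\min}$ and $\sigma_{\max}$. We write $a\asymp b$ if $a/b$ lies between two positive constants of this kind. In particular, $a\asymp b$ implies that $a$ and $b$ have the same sign.

Let $N$ be a large integer, let $\eta=1/N$, and let $r\ge2$ be even. Put $n_0=m_0=N$, and for $1\le j\le r$ put

$$m_j=\lfloor n_{j-1}/N\rfloor,\qquad n_j=n_{j-1}+m_j,\qquad \eta_j=m_j/n_{j-1}\in[\eta/2,\eta].$$

Let $\Gamma=\lceil10/(1-\sigma_{\max})\rceil$. Let $\Lambda$ be a constant multiple of $\Gamma$, to be fixed in Lemma 4.3. The variables form blocks $B_0,\dots,B_r$ of sizes $m_0,\dots,m_r$, and one block $B_*$ of size $\Lambda n_r$. Thus

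$$n=(1+\Lambda)n_r\le(1+\Lambda)N\exp(r/N).$$

For even $j$, let $z_j$ denote the first variable of $B_j$. With $c_0=n_r(1+\Lambda/\Gamma)$, the problem is

$$\begin{aligned}\min\ c_0z_r\quad\text{subject to}\quad &x_i=z_j &&(i\in B_j,\ j\text{ even}),\\ &\textstyle\sum_{i\in B_j}x_i=z_{j+1}-z_{j-1}&&(j\text{ odd}),\\ &x_i=z_r+\Gamma-1&&(i\in B_*),\\ &x\ge0.\end{aligned}\tag{8}$$

After the trivial equations $z_j=z_j$ are deleted, the matrix has full row rank and entries $0,\pm1$.

The dual equations say that $s-c$ is orthogonal to the null space of $A$. This forces $s$ to be constant on each odd block $B_j$, and we call that constant $z_j$. With $z_{-1}=0$, the remaining dual equations are

$$\sum_{i\in B_j}s_i=z_{j+1}-z_{j-1}\quad(j\text{ even}),\qquad \sum_{i\in B_*}s_i=c_0-z_{r+1},$$

where the case $j=r$ defines $z_{r+1}$.

We use only points at which $x$ and $s$ are constant on every block. The algorithm preserves this property, because the solution of (2) is unique. At such a point, the complementary pair on $B_j$ consists of $z_j$ and $(z_{j+1}-z_{j-1})/m_j$. The sum of $x_is_i$ over $B_0\cup\dots\cup B_j$ therefore telescopes to $z_jz_{j+1}$. Define

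$$w_j=\frac{z_jz_{j+1}}{n_j},\qquad u_j=\frac{w_{j-1}}{w_j}=(1+\eta_j)\frac{z_{j-1}}{z_{j+1}},\qquad d_j=1-u_j .$$

We call $(u_1,\dots,u_r)$ the *shape* of the point. For $1\le j\le r$,

$$z_{j+1}-z_{j-1}=z_{j+1}\frac{\eta_j+d_j}{1+\eta_j},\qquad x_is_i=w_j\Big(1+\frac{d_j}{\eta_j}\Big)\quad(i\in B_j).\tag{9}$$

Put $\xi=z_r$ and $\zeta=z_{r+1}/n_r$. The values of $x$ and $s$ on $B_*$, and the duality measure, are

$$X=\xi+\Gamma-1,\qquad S=\frac1\Gamma+\frac{1-\zeta}{\Lambda},\qquad \mu=\frac{\xi\zeta+\Lambda XS}{1+\Lambda}.$$

A strictly feasible point is specified by any $(\xi,\zeta)$ with $\xi,\zeta,S>0$, together with any shape satisfying $-\eta_j<d_j<1$ for all $j$. We call such a shape *admissible*. The point with $\xi=\zeta=1$ and $d=0$ is central and has $\mu=1$.

**Lemma 4.1.** *Put*

$$t=\sigma\mu\phi_2,\qquad \beta=\phi_1+2\phi_3\frac{\dot\xi\dot\zeta}{\xi\zeta},\qquad \beta_*=\phi_1+2\phi_3\frac{\dot X\dot S}{XS}.$$

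*The growth factors $g_j=z_j(\alpha)/z_j$ satisfy*

$$g_j+g_{j+1}=2-\beta+T_j,\qquad T_j=t/w_j\qquad(0\le j\le r).\tag{10}$$

*The pair $(P,Q)=(g_r-1,g_{r+1}-1)$ solves*

$$P+Q=\rho,\qquad \frac{\xi}{X}P-\frac{\zeta}{\Lambda S}Q=\rho_*\tag{11}$$

*with $\rho=t/(\xi\zeta)-\beta$ and $\rho_*=t/(XS)-\beta_*$. The pair $(\dot\xi/\xi,\dot\zeta/\zeta)$ solves (11) with $\rho=\rho_*=1$. In particular, $\xi(\alpha)$, $\zeta(\alpha)$, and $\beta$ do not depend on the shape.*

**Proof.** Sum the last equation of (2) over $B_0\cup\dots\cup B_j$. The left side telescopes to $z_{j+1}\Delta z_j+z_j\Delta z_{j+1}$. For $\varrho=x\circ s$ this gives $\dot z_j/z_j+\dot z_{j+1}/z_{j+1}=1$, so $\dot z_j/z_j$ depends only on the parity of $j$. Hence

$$\dot x_i/x_i=\dot\xi/\xi,\qquad \dot s_i/s_i=\dot\zeta/\zeta\qquad(i\notin B_*).\tag{12}$$

The displacement in (3) therefore solves (2) with $\varrho_i=t-\beta x_is_i$ outside $B_*$, and with $\varrho_i=t-\beta_*XS$ on $B_*$. Summing again gives (10). The system (11) consists of the summed equation for $j=r$ and the equation on $B_*$. ∎

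A step changes the shape by $u_j^+=u_jg_{j-1}/g_{j+1}$. By (9), the ratios $x_i^+/x_i$ and $s_i^+/s_i$ outside $B_*$ are the numbers

$$g_j\quad(0\le j\le r),\qquad g_{j+1}\frac{\eta_j+d_j^+}{\eta_j+d_j}\quad(1\le j\le r).\tag{13}$$

The next identity allows us to invert a step.

**Lemma 4.2.** *Let $\beta$ and $g_j>0$ be arbitrary. Put $f_j=2-\beta-g_j$, $T_j=g_{j+1}-f_j$, and $u_j^+=u_jg_{j-1}/g_{j+1}$. Then $T_j=u_jT_{j-1}$ if and only if $d_j^+=d_jf_j/g_{j+1}$.*

**Proof.** Since $T_{j-1}=g_{j-1}-f_j$, we have $T_j-u_jT_{j-1}=g_{j+1}d_j^+-f_jd_j$. ∎

The purpose of the block $B_*$ is to make $\xi$ tiny in the first iteration.

**Lemma 4.3.** *There is a constant $\Lambda$ with the following property. Let $\xi=\zeta=1$, let $\sigma\in[\sigma_{\min},\sigma_{\max}]$, and let $0\le\xi_1\le1/2$. Then there is a first $\alpha_0$ with $\xi(\alpha_0)=\xi_1$. It depends continuously on $(\sigma,\xi_1)$, and $\alpha_0\asymp1$. On $[0,\alpha_0]$,*

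$$\xi'(\alpha)\le-1,\qquad\beta\le0.2,\qquad \min\{\zeta(\alpha),\ X(\alpha)/X,\ S(\alpha)/S,\ \mu(\alpha)\}\ge0.8 .$$

**Proof.** As $\Lambda\to\infty$, the second equation of (11) becomes $P=\Gamma\rho_*$. In this limit $S(\alpha)=S$, $\dot\xi=\Gamma$, and $\dot\zeta=1-\Gamma$. Hence $\beta\le\beta_*=\phi_1$. With $\psi=\phi_1-\sigma\phi_2$, we obtain

$$\xi(\alpha)=1-\Gamma\psi,\qquad X(\alpha)/X=\mu(\alpha)=1-\psi,\qquad \zeta(\alpha)\ge1+(\Gamma-1)\psi.$$

Since $\Gamma\psi\ge10\phi_1$, the function $\xi(\alpha)$ reaches zero while $\phi_1\le0.1$. Up to that point $\xi'\le-9$ and $0\le\psi\le0.1$. Also $\alpha_0\ge\psi(\alpha_0)\ge1/(2\Gamma)$. The convergence as $\Lambda\to\infty$ is uniform in $(\alpha,\sigma)$, including derivatives, so every sufficiently large $\Lambda$ works. ∎

## 5 Lower Bounds

Let $0<\delta\le\eta^7$, and put $\lambda=\delta/\eta^4\le\eta^3$. Throughout this section $N$ exceeds a sufficiently large constant, which does not depend on $r$ or $\delta$.

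**Assumption 3.** *For each $k$, the parameters $\sigma_k$ and $\tau_k$ are continuous functions of the current iterate. Moreover, $\delta/2\le1-\tau_k\le\delta$ whenever $\mu_0/2\le\mu_k\le\mu_0$.*

Constant parameters with $\tau=1-\delta$ satisfy this assumption. Mehrotra's heuristic for $\sigma_k$, truncated to $[\sigma_{\min},\sigma_{\max}]$, is also allowed.

### 5.1 The schedule

Define words in the letters $W_i,U_i,D_i,E_i$ by

$$R_0=U_1,\qquad R_i=W_i\,U_i\,D_i\;R_{i-1}\;D_i\;R_{i-1}\;D_i\,U_i\,D_i\,E_i\qquad(1\le i<r).$$

The subscript of a letter is its *index*. The word $R_i$ has $9\cdot2^i-8$ letters, and at most $10\cdot2^{i-l}$ of them have index $l$.

Step $0$ of our run will be the step in Lemma 4.3. Steps $1,\dots,K$ are labeled by the letters of

$$W_r\,U_r\,D_r\,R_{r-1}.$$

Thus $K\ge2^r$. For numbers $v_k$ to be determined, we impose the following *end conditions*:

$$\begin{aligned}u_i&=v_k\delta&&\text{after step }k,\text{ if it is }W_i\text{ or }D_i,\\ d_i&=-\eta_i+v_k\delta&&\text{after step }k,\text{ if it is }U_i\text{ or }E_{i-1}.\end{aligned}\tag{14}$$

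The letters have a simple meaning. The step $W_i$ amplifies a tiny $d_i$ and sends $u_i$ almost to zero. The steps $U_i$ and $D_i$ move $u_i$ up and down across its admissible interval. The step $E_i$ moves $u_{i+1}$ up and makes $d_i$ tiny again, so that level $i$ can be reused. Thus the whole word $R_i$ does the work of the single step $U_{i+1}$.

### 5.2 Backward construction of the shapes

Let $\mathcal P$ be the compact box of the following parameters:

- $\sigma_0\in[\sigma_{\min},\sigma_{\max}]$, and $v_k\in[1/8,2]$ for $0\le k\le K$;
- $a_k,b_k\in[0.99,1.01]$ for $1\le k\le K$;
- $Z_{k,j}\in[0,2\eta^{j-i-1}]$ for $1\le k\le K$ and $i<j\le r$, where $i$ is the index of step $k$.

The parameters $a_k$, $b_k$, and $Z_{k,j}$ are trial values for the motion of the levels above $i$. Fix a point of $\mathcal P$. For any shape, write

$$h_j=u_jd_{j-2}/d_j\qquad(3\le j\le r).$$

The shape after step $K$ is defined by (14), by $d_{r-1}=-\lambda$, and by $h_j=\delta^2$ for all $j$.

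Suppose that the shape $u^+$ after a step $k\ge1$ of index $i$ is known. We define the shape $u$ before this step as follows. Throughout, $f_j=a_k+b_k-g_j$.

1. Put $g_{r+1}=a_k$. For $i<j\le r$, put $g_j=a_k+Z_{k,j}$ if $j$ is odd, and $g_j=b_k+Z_{k,j}$ if $j$ is even.
2. If the letter is $U_i$, $D_i$, or $E_i$, the end condition of step $k-1$ prescribes $d_i$. Define $g_i$ by $f_i=g_{i+1}d_i^+/d_i$.
3. If the letter is $W_i$ with $i<r$, the preceding letter is $D_{i+1}$, whose end condition prescribes $u_{i+1}$. Put $g_i=g_{i+2}u_{i+1}^+/u_{i+1}$. For $W_r$, put $g_r=1/\lambda$.
4. For $j>i$, put $u_j=u_j^+g_{j+1}/g_{j-1}$. For $j=i,i-1,\dots,1$, put
$$d_j=g_{j+1}d_j^+/f_j,\qquad g_{j-1}=g_{j+1}u_j^+/u_j.\tag{15}$$

For step $0$, take $g_r$, $g_{r+1}$, and $\beta$ from Lemma 4.3 with $\sigma=\sigma_0$ and $\xi_1=v_0\delta$. Apply (15) with $i=r$ and $f_j=2-\beta-g_j$. We assign the index $r$ to this step.

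To control the lower levels, call a shape *regular at level $i$* if

$$0<|d_i|\le8u_i/\delta,\qquad 0<|d_{i-1}|\le\eta^{3/2},\tag{16a}$$

$$0<h_j\le\delta^2/\eta^2\qquad(3\le j\le i).\tag{16b}$$

Here and below, statements about $d_{i-1}$ are omitted when $i=1$. Since $d_{j-2}=h_jd_j/u_j$, regularity implies

$$|d_j|\le\eta^{\,i-j+1/2}\qquad(j<i).\tag{17}$$

It also implies that the $d_j$ with $j\le i$ and $j$ of a given parity all have the same sign. Both conclusions remain true if the upper bound in (16b) is doubled.

**Lemma 5.1.** *Consider a step of index $i$. Suppose that $u^+$ is regular at level $i$, that the values before the step satisfy (16a), and that $g_{i-1},g_i>0$. Suppose also that $g_{i-1}/|f_{i-1}|=O(1/\eta)$, and that one of the following holds:*

*(a) $g_i/|f_i|=O(1/\eta)$;*

*(b) $f_i$, $f_{i-1}$, and $d_{i-1}^+$ are negative.*

*Then (15) is well defined, (17) holds before the step, and*

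$$g_{j-1}/g_{j+1}=1+O(\eta^{\,i-j})\qquad(1\le j<i),$$

$$0<h_j/h_j^+\le1+O(\eta^{\,i-j+1/2})\qquad(3\le j\le i).$$

**Proof.** We use downward induction on $j$, beginning with $j=i-1$. Suppose that $d_j$ satisfies (17). By (15),

$$g_{j-1}-g_{j+1}=f_{j+1}-f_{j-1}=g_{j+1}\frac{d_j-d_j^+}{u_j}.\tag{18}$$

This gives the estimate for $g_{j-1}/g_{j+1}$. We claim that

$$f_{j-1}/f_{j+1}\ge1-O(\eta^{\,i-j-1/2}).\tag{19}$$

Suppose first that (b) holds and $i-j$ is odd. The earlier instances of (19) show that $f_j$ and $f_{j+1}$ are negative, and regularity gives $d_j^+<0$. Hence $d_j>0$ by (15). Then (18) gives $f_{j-1}<f_{j+1}<0$, which proves (19).

In all other cases $g_{j+1}/|f_{j+1}|=O(1/\eta)$. This follows from the hypothesis and the earlier stages of the induction, whose relative errors form a geometric series with sum $O(\eta^{1/2})$. Now (19) follows from (17) and (18).

Finally, if $j\ge2$, substitution of (15) gives $h_{j+1}=h_{j+1}^+f_{j+1}/f_{j-1}$. This proves the estimate for $h_{j+1}$. In particular $0<h_{j+1}\le2\delta^2/\eta^2$, so $d_{j-1}$ satisfies (17), and the induction continues. ∎

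**Lemma 5.2.** *The backward construction is well defined and continuous on $\mathcal P$. The shapes before and after a step of index $i$ are regular at level $i$, and Lemma 5.1 applies to the step. After $E_i$, the shape is regular at level $i+1$ and has $d_i<0$. The estimates in Tables 1 and 2 hold.*

*Table 1. Each quantity is $\asymp$ the entry.*

| Step | $g_i$ | $f_i$ | $g_{i-1}$ | $f_{i-1}$ | $d_{i-1}/d_{i-1}^+$ |
|---|---|---|---|---|---|
| $W_i$ | $1/\lambda$ | $-1/\lambda$ | $\delta$ | $1$ | $1/\lambda$ |
| $D_i$ | $1/\eta$ | $-1/\eta$ | $\delta$ | $1$ | $1/\eta$ |
| $U_i$ | $1$ | $-\eta$ | $1/\delta$ | $-1/\delta$ | $-\delta$ |
| $E_i$ | $1$ | $d_i^+$ | $1/\delta$ | $-1/\delta$ | $-\delta$ |

*Table 2. Values in a copy of $R_i$, listed backward in time.*

| Just before | $u_{i+1}\asymp$ | $d_{i-1}$ |
|---|---|---|
| $E_i$ | $1$ | positive, $O(\delta)$ |
| fourth $D_i$ | $\eta$ | positive, $O(\delta/\eta)$ |
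| last $U_i$ | $\eta$ | negative, $O(\delta^2/\eta)$ |
| third $D_i$ | $\eta^2$ | negative, $O(\delta^2/\eta^2)$ |
| second $R_{i-1}$ | $\eta^2$ | $\asymp-\lambda$ |
| second $D_i$ | $\eta^3$ | $\asymp-\lambda/\eta$ |
| first $R_{i-1}$ | $\eta^3$ | $\asymp-\lambda$ |
| first $D_i$ | $\eta^4$ | $\asymp-\lambda/\eta$ |
| first $U_i$ | $\eta^4$ | $\asymp\lambda\delta/\eta$ |
| $W_i$ | $\delta$ | $\asymp\delta/\eta$ |

*The last four estimates of $d_{i-1}$ also hold for $i=r$ in the word $W_rU_rD_rR_{r-1}$.*

**Proof.** We use induction backward in time. The final shape is regular at level $r$ and has $d_{r-1}<0$. The estimates below are derived in an order that makes their constants independent of the level and of the time.

*The rows $D_i$, $U_i$, and $E_i$ of Table 1.* We always have $g_{i+1}\in[0.99,3.01]$. By (14), the pair $(d_i,d_i^+)$ equals $(-\eta_i,1)+O(\delta)$ for $D_i$, and $(1,-\eta_i)+O(\delta)$ for $U_i$. For $E_i$ we have $d_i=1-O(\delta)$, while $-\eta^{3/2}\le d_i^+<0$ by induction. These values give $f_i$ and $g_i$.

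Next, $u_i^+/u_i\asymp\delta$ for $D_i$, and $u_i^+/u_i\asymp1/\delta$ for $U_i$ and $E_i$. This gives $g_{i-1}$ and $f_{i-1}$. The last column is $g_i/f_{i-1}$.

*The values of $u_{i+1}$.* Each backward step in $R_i$ multiplies $u_{i+1}$ by $g_{i+2}/g_i$. After $E_i$ we have $u_{i+1}=1+O(\eta)$, and in that step $g_i=a_k+b_k+O(\eta)$. Hence

$$0.4\le u_{i+1}\le0.6\qquad\text{just before }E_i.\tag{20}$$

The multiplier is $\asymp\eta$ for $D_i$ and $\asymp1$ for $U_i$.

Consider a copy of $R_{i-1}$ with $i\ge2$. At most ten of its steps have index $i-1$, and each has a multiplier $\asymp1$. For $l\le i-2$, at most $10\cdot2^{i-1-l}$ steps have index $l$, and each has a multiplier $1+O(\eta^{i-1-l})$. Since $\sum_{m\ge1}(2\eta)^m=O(\eta)$, the value of $u_{i+1}$ varies by a bounded factor throughout the copy. This is also true for $R_0=U_1$. The first column of Table 2 follows, its last entry being prescribed by (14).

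*The row $W_i$ of Table 1.* We now have $g_i\asymp\eta^4/\delta=1/\lambda$; for $i=r$ this holds by definition. Hence $f_i\asymp-1/\lambda$, and

$$d_i\asymp-\lambda\qquad\text{just before }W_i.\tag{21}$$

The rest of the row follows from (15).

*The values of $d_{i-1}$.* After $E_i$, regularity at level $i+1$ and $d_{i+1}<0$ give $-1<d_{i-1}<0$. The last column of Table 1 now yields the first four rows of Table 2. The two rows for $R_{i-1}$ are (21) at level $i-1$. The other rows follow from these and Table 1. All entries are $O(\eta^2)$, so (16a) holds before every step.

Thus Lemma 5.1 applies, with (a) for $W_i,D_i,U_i$ and with (b) for $E_i$. Unless it is the final step, $E_{i-1}$ is followed by a second or third $D_i$. Table 2 then gives the required sign $d_{i-1}<0$ after $E_{i-1}$.

*Step $0$.* By Lemma 4.3, $g_{r+1}\asymp1$, $g_r\asymp\delta$, $f_r\asymp1$, and $f_{r+1}=g_r-t\asymp-1$. By (15), (18), and (21), we obtain $d_r\asymp-\lambda$, $g_{r-1}\asymp1$, and $f_{r-1}\asymp-1$. Hence $d_{r-1}\asymp-\delta d_{r-1}^+$, and Lemma 5.1 applies with (a).

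*The bounds (16b).* Just before $W_{j-1}$, Table 2 gives

$$h_j=u_jd_{j-2}/d_j\asymp\delta^2/\eta .$$

Together with (14) and (21), this extends regularity from level $j-1$ to level $j$ at that moment. At the final time, $h_j=\delta^2$.

Go backward from either moment until a letter $E_{j-1}$, or the start of the run, is reached. All steps passed have index at least $j$. By the definition of the words, each index occurs among them at most seven times. Lemma 5.1 shows that $h_j$ stays positive and grows by at most the factor

$$\prod_{i\ge j}\big(1+O(\eta^{\,i-j+1/2})\big)^7\le2 .$$

Hence $h_j=O(\delta^2/\eta)$, which implies (16b) for large $N$. No bound on $h_j$ is required inside $R_{j-1}$. This completes the induction. No denominator vanishes, so the construction is continuous. ∎

For a step of index $i$, define

$$T_j=g_{j+1}-f_j\quad(j\le i),\qquad T_j=u_jT_{j-1}\quad(j>i).$$

By (15) and Lemma 4.2,

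$$T_j=u_jT_{j-1}\qquad\text{for all }1\le j\le r.\tag{22}$$

Let $G_k$ be the smallest of the numbers (13) at step $k$.

**Lemma 5.3.** *All the shapes are admissible, and $0.9\le G_k/(v_k\delta)\le3.2$ for $0\le k\le K$. At a step of index $i<r$,*

$$T_{i+1}\ge\dots\ge T_r>0,\qquad T_j\le2\eta^{\,j-i-1}\quad(j>i).$$

**Proof.** Consider a step of index $i$. For $j\ge i+2$, it lies in a copy of $R_{j-2}$, so $u_j$ and $u_j^+$ are positive and $O(\eta^2)$. By Table 2 and (20), $u_{i+1}$ and $u_{i+1}^+$ lie in $(0,0.6]$, except for the value prescribed by (14) after $E_i$. Admissibility follows from these facts together with (14), (17), and (21).

For $i<r$, Table 1 gives $f_i<0$. Therefore

$$0<T_{i+1}=u_{i+1}^+g_{i+2}\,\frac{g_{i+1}+|f_i|}{a_k+b_k+|f_i|}\le(1.01+O(\eta))\frac{3.01}{1.98}<2 .$$

The other bounds on $T_j$ follow from $u_j\le\eta$ for $j\ge i+2$.

By Lemma 5.1, every number in (13) with $j<i$ equals $g_{i-1}$ or $g_i$ times $1+O(\eta^{1/2})$. Up to such a factor, the minimum in (13) is as follows.

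- For $W_i$ and $D_i$, it is $g_{i+1}v_k\delta/u_i$, where $u_i=1+O(\eta)$.
- For $U_i$, it is $g_{i+1}v_k\delta/(\eta_i+d_i)$, where $d_i=1-O(\delta)$.
- For $E_i$, it is $g_{i+2}v_k\delta/(\eta_{i+1}+d_{i+1})$, where $d_{i+1}\in[0.4,0.6]$.
- For step $0$, it is $g_r=v_0\delta$.

In each case the remaining numbers either agree with this one up to the same factor or are $\Omega(\eta)$. Since $g_{i+1}\in[0.99,3.01]$ and $g_{i+2}\in[0.99,1.01+2\eta]$, the bounds on $G_k$ follow. ∎

### 5.3 Forward construction of the remaining variables

Start with $\xi_0=\zeta_0=1$, and obtain $(\xi_1,\zeta_1)$ from step $0$. Let $(x^k,s^k)$ be the point specified by $(\xi_k,\zeta_k)$ and the shape before step $k$. For $k\ge1$, evaluate the algorithm's rule for $\sigma_k$ at this point, and define

$$t_k=T_r\xi_k\zeta_k,\qquad \sigma_k\mu_k\phi_2(\alpha_k)=t_k,\qquad (\xi_{k+1},\zeta_{k+1})=(\xi(\alpha_k),\zeta(\alpha_k)).\tag{23}$$

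Here $T_r$ belongs to step $k$, and the middle equation defines $\alpha_k$. Let $\beta_k$ be the corresponding value of $\beta$ in Lemma 4.1.

**Lemma 5.4.** *The recursion (23) is well defined and continuous on $\mathcal P$, and $\sum_{k=1}^K\alpha_k=O(\eta^{3/2})$. For $k\ge1$ we have $\beta_k=O(\alpha_k)$, and $\zeta,X,S,\mu$ change by factors $1+O(\alpha_k)$. All ratios $\dot x_i/x_i$ and $\dot s_i/s_i$ are $O(1)$. In particular, $1/2<\mu_k\le1$ for $k\le K+1$.*

**Proof.** Suppose that $\zeta,X,S,\mu\asymp1$ and $0<\xi\le1$. Solving (11) gives

$$Q=\frac{\rho\,\xi/X-\rho_*}{\xi/X+\zeta/(\Lambda S)}=O(\xi|\rho|+|\rho_*|).$$

With $\rho=\rho_*=1$, this and (12) bound the dotted ratios. Hence $\beta,\beta_*=O(\alpha)$. Since also $t=O(\alpha)$, the step itself has $Q=O(\alpha)$. Thus $\zeta,X,S,\mu$ change by factors $1+O(\alpha)$, and (10) gives $\xi^+/\xi=1+T_r+O(\alpha)$.

In the steps $W_r,U_r,D_r$, the value of $T_r$ is positive and of order $1/\lambda$, $1$, $1/\eta$. At a step of index $i<r$ it is at most $2\eta^{r-i-1}$. The product of $1+T_r$ over steps $1,\dots,K$ is therefore $O(1/(\lambda\eta))$.

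Assume inductively that $\alpha_1+\dots+\alpha_{k-1}\le\eta$. Then $\zeta,X,S,\mu\asymp1$ at step $k$, and

$$\xi_k(1+T_r)=O(\delta/(\lambda\eta))=O(\eta^3).$$

Hence $t_k=O(\eta^3\min\{1,T_r\})$. For all three paths, $\alpha_k$ exists and is $O(\sqrt{t_k})$. Consequently

$$\alpha_1+\dots+\alpha_k=O(\eta^{3/2})\Big(3+\sum_{i<r}10\,(2\sqrt\eta)^{r-1-i}\Big)=O(\eta^{3/2}).$$

This closes the induction. The bound on $\mu_k$ follows from $\mu_1\ge0.8$ and (4). ∎

### 5.4 The fixed point

So far, consecutive points need not be related by the algorithm. We now choose the parameters so that they are.

**Lemma 5.5.** *For some point of $\mathcal P$, the points $(x^k,s^k)$, $0\le k\le K+1$, are consecutive iterates of Algorithm 2.1 with any $\varepsilon\le1/2$.*

**Proof.** Define a map on $\mathcal P$ as follows. Let $\hat\sigma_0$ be the value of the algorithm's centering rule at $(x^0,s^0)$. Evaluate $\tau_k$ at $(x^k,s^k)$, and put

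$$\hat v_k=\frac{(1-\tau_k)v_k}{G_k},\qquad \hat a_k=\frac{\zeta_{k+1}}{\zeta_k},\qquad \hat b_k=2-\beta_k-\hat a_k,\qquad \hat Z_{k,j}=\sum_{l=j}^r(-1)^{l-j}T_l .$$

By Assumption 3 and Lemma 5.3, $\hat v_k\in[1/6.4,\,1/0.9]$ and $0\le\hat Z_{k,j}\le T_j\le2\eta^{j-i-1}$. By Lemma 5.4, $\hat a_k$ and $\hat b_k$ are $1+O(\eta)$. So this continuous map sends $\mathcal P$ into itself, and Brouwer's theorem provides a fixed point.

At the fixed point, for $k\ge1$, we have $a_k+b_k=2-\beta_k$. For $j>i$ we also have $Z_{k,j}+Z_{k,j+1}=T_j$, with $Z_{k,r+1}=0$. Hence $g_j+g_{j+1}=2-\beta_k+T_j$ for every $j$. By (22) and (23), $T_j=t_k/w_j$.

Thus the constructed $g_j$ satisfy (10), with the correct last value $g_{r+1}=\zeta(\alpha_k)/\zeta_k$. The same is true of step $0$ by its definition. These equations determine all the $g_j$, so

$$(x^{k+1},s^{k+1})=(x(\alpha_k),s(\alpha_k)).$$

Moreover, $\hat v_k=v_k$ means that $G_k=1-\tau_k$. The ratios on $B_*$ are at least $0.8$. So the smallest ratio of a new coordinate to its old value is exactly $1-\tau_k$. On a line, this proves that $\alpha_k$ is the step selected by (5).

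On the arc, we must also exclude an earlier violation of (5) and a tangency at $\alpha_k$. Each coordinate ratio has the form

$$\varphi(\alpha)=1-c_1\sin\alpha+c_2(1-\cos\alpha),\qquad c_1=O(1).$$

It suffices to show that $\varphi'(\alpha)<0$ whenever $\alpha\le\alpha_k$ and $\varphi(\alpha)\le1/2$.

For $k\ge1$, the step $\alpha_k$ is small. Then $\varphi(\alpha)\le1/2$ implies $c_2(1-\cos\alpha)\le-0.4$, and hence

$$\varphi'(\alpha)\le|c_1|-0.4\cot(\alpha/2)<0.$$

For $k=0$, Lemma 4.3 covers $B_*$. Outside $B_*$, (12) shows that $\varphi$ has the same $c_1$ as $\xi(\alpha)$ or $\zeta(\alpha)$. By Lemmas 5.1 and 5.2, the two functions differ by $O(\eta^{1/2})$ at $\alpha_0\asymp1$. Their coefficients $c_2$, and hence their values and derivatives everywhere, differ by $O(\eta^{1/2})$. The claim now follows from $\xi'\le-1$ and $\zeta(\alpha)\ge0.8$. ∎

It remains to examine the initial point. It has $\mu_0=w_r=1$, $d_r=O(\eta^3)$, and $d_{r-1}=O(\delta)$. By (16b), $\sum_j|d_j|=O(\eta^3)$. Therefore (9) gives $x_i^0s_i^0=1+O(\eta^2)$ for all $i$.

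Multiplying $c$ and $s$ by a positive number does not change any of the ratios above, so any value of $\mu_0$ can be prescribed. We have proved our second main result.

**Theorem 5.1.** *There are constants $N_0$ and $\Lambda$, depending only on $\sigma_{\min}$ and $\sigma_{\max}$, with the following property. Let $N\ge N_0$, let $r\ge2$ be even, let $0<\delta\le N^{-7}$, and let $\mu_0>0$. Consider Algorithm 2.1 with the Newton line, the Mehrotra line, or the arc, under Assumptions 2 and 3, with $\varepsilon\le\mu_0/2$.*

*Then problem (8), with its objective multiplied by $\mu_0$, has $n\le(1+\Lambda)N\exp(r/N)$ variables and a strictly feasible point with duality measure $\mu_0$ and*

$$\big\|x^0\circ s^0/\mu_0-e\big\|_\infty\le1/N,$$

*from which $\mu_k>\mu_0/2$ for all $k\le2^r$.*

**Corollary 5.1.** *Fix one of the three paths and a continuous centering rule satisfying Assumption 2. In each case below there are infinitely many $n$ and linear programs with $n$ variables, a $0,\pm1$ matrix, and data of length polynomial in $n$, on which halving $\mu$ from a point as in Theorem 5.1 takes at least the stated number of iterations.*

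1. *If $\tau_k=\tau$ with $0<1-\tau\le n^{-7}$, the number is $2^{\Omega(n)}$.*
2. *If $\tau_k=\max\{0.99,\,1-\mu_k\}$, the number is $2^{\Omega(n)}$, and $\ln(1/\mu_0)=O(\ln n)$.*
3. *If $\tau_k=\tau$ is a constant with $N:=\lfloor(1-\tau)^{-1/7}\rfloor\ge N_0$, the number is $C\,n^{N\ln2}$, where $C>0$ does not depend on $n$.*

**Proof.** In the first two cases take $r=N$ even, so that $N\le n\le3(1+\Lambda)N$. In the first case take $\mu_0=1$ and $\delta=1-\tau$. In the second take $\mu_0=\delta=N^{-7}$; then $1-\tau_k=\mu_k$, and Assumption 3 holds.

In the third case take $\mu_0=1$ and $\delta=1-\tau$, and let $r\to\infty$. Then

$$2^r\ge\big(n/((1+\Lambda)N)\big)^{N\ln2}.\qquad∎$$

**Remark 5.1.** Put $\rho=1-\tau$ in [17, Algorithm 5.1]. Our run along the arc satisfies the conditions of that algorithm. It takes the longest steps allowed by $(x(\alpha),s(\alpha))\ge\rho(x,s)$, which is the inequality used in [17, Lemma 4.7] to obtain steps of order $1/\sqrt n$. Corollary 5.1(3) shows that, for small fixed $\rho$, the constants in [17, Corollary 5.1 and Theorem 5.1] cannot be independent of the problem.

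**Remark 5.2.** The lower bounds concern exact arithmetic and a common primal and dual step length. The linear program is explicit, but the initial point comes from a fixed-point argument, and we do not bound its encoding length. Thus the theorem excludes bounds of the customary kind, which hold for every feasible initial point in a neighborhood of the central path. We have not computed $N_0$, so we make no claim about a particular constant such as $\tau=0.9995$.

## 6 Conclusions

Whether a primal-dual algorithm needs a neighborhood depends on how close to the boundary it steps. With a fraction of order $1/\sqrt{\ln n}$, the ratio test along the Newton direction maintains centrality by itself and nearly attains the classical long-step bound. With fractions tending to one, the Newton line, the Mehrotra line, and the arc can all require exponentially many iterations from a feasible, nearly central point. No polynomial of fixed degree bounds the iteration count for all constant fractions. It remains open whether each constant fraction admits a polynomial bound whose degree depends on that fraction.
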